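\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\KKT}{\mathrm{KKT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Zs}{\mathcal Z^*}

\begin{document}
\title{A Short Proof of the Local and Global Rates of\\ Restarted PDHG for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, elementary proof of the convergence guarantees of Lu and Yang for the restarted primal-dual hybrid gradient method (PDHG) on $m\times n$ optimal transport problems. The proof consists of a telescoping sum and one error bound, which is read off from paths in the bipartite graph. The guarantees need a correction, since we show that the data-independent local rate is false as printed, already for $m=n=1$. It holds, with the announced constants, once the restart test counts reduced costs of both signs on the entries that stayed positive during the inner loop. For rational data with magnitude $H$ and precision $\Delta$, the same argument covers both the original and the corrected test. From the zero initial point, it lowers the global bound on the restart length from $O((m+n)^{3}H/\Delta)$ to $O((m+n)^{1.5}H/\Delta)$.
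\end{abstract}

\section{Introduction}
Discrete optimal transport (OT) asks for the cheapest coupling of two probability vectors $f\in\mathbb R^m$ and $g\in\mathbb R^n$ under a cost matrix $C\ge0$:
\begin{equation}\label{eq:ot}
\min_{X\ge 0}\ \langle C,X\rangle\quad\mathrm{s.t.}\quad X\one_n=f,\quad X^\top\one_m=g\ .
\end{equation}
The solver PDOT of Lu and Yang~\cite{pdot} applies PDHG to \eqref{eq:ot} and restarts from the running average whenever the KKT error has dropped by a factor $\beta$. Their main result \cite[Theorem 1]{pdot} says that the non-degenerate entries are identified in finite time, after which each restart takes at most $\frac{16}{\beta}(m+n)^{1.5}$ iterations, whatever the data. Its companion \cite[Theorem 2]{pdot} bounds the work before identification when the data are rational.

Their proofs import a general theorem on KKT-based restarts \cite[Theorem 1]{cupdlp}, a Hoffman bound in terms of non-singular submatrices \cite[Corollary 1]{hinder}, and an estimate for totally unimodular matrices with one extra row \cite[Lemma 5]{hinder}. These are applied to two auxiliary problems, a homogeneous system for the local rate and a rescaled linear program for the global rate. This raises a question:
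\begin{center}
\textit{Can both rates be derived directly from the PDHG update and the bipartite graph?}
\end{center}
We show that they can. The printed statements are false as they stand, so we prove them with the following three amendments, each justified by a counterexample in Section~\ref{sec:examples}.
\begin{enumerate}
\item[(a)] The data-independent local rate requires one more term in the KKT error used for restarts. Identification and the global rate do not require it.
\item[(b)] Restart lengths scale inversely with the step-size $\eta$. The constants of \cite{pdot} are obtained at the largest step-size allowed there, $\eta=1/(2\sqrt{m+n})$.
\item[(c)] The global bounds depend on the radius $R$ of a ball containing the iterates. The logarithm bounding the identification time must also involve the precision $\Delta$; we truncate it at zero and round it up.
\end{enumerate}
The paper makes three contributions.
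\begin{itemize}
\item We derive both theorems from two lemmas, proved in full (Sections~\ref{sec:alg} and~\ref{sec:local}). The only outside facts used are LP duality, flow decomposition and, for the global rate, the integrality of transportation problems.
\item We improve the global bound on the restart length by a factor of order $(m+n)^{1.5}$ (Section~\ref{sec:global}).
\item We show that both inequalities of \cite[Theorem 1(ii)]{pdot} fail for the original restart test (Section~\ref{sec:examples}), and we prove a data-dependent version that holds for it.
\end{itemize}

\subsection{Related literature}
{\bf Restarted PDHG.} The principle that an $O(1/k)$ ergodic rate and sharpness make restarted PDHG linearly convergent is due to Applegate, Hinder, Lu and Lubin~\cite{ahll}; its version for the KKT error is in~\cite{cupdlp}. Our Lemma~\ref{lem:basic} is a direct proof of a variant of that result. It uses the proximal-point form of PDHG found by He and Yuan~\cite{heyuan}, and the telescoping that underlies the ergodic analyses \cite{cp,unified}. Hinder~\cite{hinder} obtained the global bound for totally unimodular programs on which \cite{pdot} builds. We treat only OT.

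{\bf Identification.} The two-stage picture, the index partition and the metric $\delta$ come from~\cite{geometry}, and our identification step is essentially that of \cite{pdot}. Xiong~\cite{xiong} gives two-stage bounds without Hoffman constants when the optimum is unique. The ratio of the size of a solution to its smallest positive entry, which appears in our Lemma~\ref{lem:error}(ii), also appears there. Liu, Lu and Ge~\cite{llg} recently proved by generating functions that PDHG without restarts identifies the degenerate entries too. They deduce a local contraction factor $1-1/(8(m+n)^3)$ for OT, and note that restarting on the reduced linear system gives an accelerated local bound. Our argument needs no information on the degenerate entries.

{\bf Proximity theorems.} Bounding the distance to a polyhedron through a sign-consistent decomposition is a classical idea~\cite{cgst}. See \cite{env} for a survey and \cite{chtv} for its use in a first-order method. Solving difference constraints by shortest paths is also standard~\cite{amo}. Lemma~\ref{lem:error} combines these two devices.

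\subsection{Notation}
We put $d=m+n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|z\|_P^2=z^\top Pz$. For a vector $u$, we write $u^\pm=\max\{\pm u,0\}$, and $u_S$ for its restriction to an index set $S$. The set of optimal primal-dual pairs is $\Zs$, and $\dist$ is Euclidean distance.

\section{Preliminary}
Write \eqref{eq:ot} as $\min\{c^\top x: Ax=b,\ x\ge0\}$, where $x$ and $c$ list the entries of $X$ and $C$, $b=(f,g)$, and $Ax=(X\one_n,X^\top\one_m)$. By Cauchy--Schwarz, $\|A\|\le\sqrt d$. For $z=(x,y)$ with dual variable $y=(p,q)$, the reduced costs and the duality gap are
\[
s=c-A^\top y=(C_{ij}-p_i-q_j)_{ij}\ ,\qquad G(z)=c^\top x-b^\top y\ .
\]
Accents and superscripts on $z$ carry over to $x$, $y$ and $s$. If $\hat z\in\Zs$, then $A\hat x=b$ and $G(\hat z)=0$. Expanding the right-hand side therefore verifies, for every $z$,
\begin{equation}\label{eq:gap}
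G(z)=\hat s^\top x+\hat x^\top s+\hat y^\top(Ax-b)\ .
\end{equation}

We regard an index $e=(i,j)$ as an edge from row $i$ to column $j$ in a bipartite graph on $d$ vertices, and we use two textbook facts.

{\bf Flow decomposition} \cite[Section 3.5]{amo}. Every real flow on a graph is a positive combination of unit flows along simple paths and simple cycles, each agreeing in sign with it on the edges used. Every path leads from a vertex of positive net outflow to one of negative net outflow. Hence the path weights add up to half the $\ell_1$ norm of the vector of net outflows.

{\bf Integrality} \cite[Chapter 19]{schrijver}. If all entries of $C,f,g$ lie in $\Delta\mathbb Z$, then some point of $\Zs$ has all its entries in $\Delta\mathbb Z$.

\section{Restarted PDHG for optimal transport}\label{sec:alg}
\subsection{The algorithm and its restart test}
Fix $\beta\in(0,1)$, a step-size $0<\eta\le 1/(2\sqrt d)$, and an initial point $z^{0,0}$ with $x^{0,0}\ge0$. Inner loop $t$ computes, for $k=1,2,\dots$,
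\[
x^{t,k}=(x^{t,k-1}-\eta s^{t,k-1})^+,\qquad
y^{t,k}=y^{t,k-1}+\eta\big(b-A(2x^{t,k}-x^{t,k-1})\big),\qquad
\bar z^{t,k}=\frac1k\sum_{l=1}^k z^{t,l}\ .
\]
For a set $S$ of edges, define
\[
\KKT_S(z)=\big\|\big(Ax-b,\ s^-,\ s_S^+,\ G(z)/R\big)\big\|\ ,\qquad \KKT=\KKT_\emptyset\ .
\]
Here $R$ bounds the norms of all iterates and of some optimal solution. The choice $R=2\|z^{0,0}-\hat z\|+2\|\hat z\|$ with $\hat z\in\Zs$, made in \cite{pdot}, qualifies by Lemma~\ref{lem:basic}(i) below.

Let $E_0=\KKT(z^{0,0})$. Loop $t$ ends at the first $k=\tau^t$ for which
\begin{equation}\label{eq:restart}
\KKT_{S^{t,k}}(\bar z^{t,k})\le\beta E_t\ .
\end{equation}
We then set $z^{t+1,0}=\bar z^{t,k}$ and let $E_{t+1}$ be the left-hand side of \eqref{eq:restart}. We consider two choices of $S^{t,k}$.
\begin{itemize}
\item {\bf One-sided test:} $S^{t,k}=\emptyset$. This is the algorithm analyzed in \cite{pdot}, and $E_t=\KKT(z^{t,0})$.
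\item {\bf Two-sided test:} $S^{t,k}=\{e: x_e^{t,l}>0\text{ for }l=1,\dots,k\}$. Maintaining this set costs one bit per entry of $X$.
\end{itemize}
In both cases an iteration takes $O(mn)$ operations. We abbreviate $D_t=\dist(z^{t,0},\Zs)$.

\subsection{Progress of the averages}
\begin{lem}\label{lem:basic}
The following hold for either test.
\begin{enumerate}
\item[(i)] $\|z^{t',k}-\hat z\|\le\sqrt3\,\|z^{t,0}-\hat z\|$ for all $\hat z\in\Zs$ and all iterates with $t'\ge t$.
\item[(ii)] $\KKT_{S^{t,k}}(\bar z^{t,k})\le 3\sqrt2\,D_t/(\eta k)$. In particular, if $D_t\le\kappa E_t$ with $\kappa\ge1$, then $\tau^t\le 5\kappa/(\beta\eta)$.
\item[(iii)] Every inner loop ends, and the iterates converge to a point $z^*\in\Zs$.
\end{enumerate}
\end{lem}
\begin{proof}
Drop the index $t$, and let $P=\left[\begin{smallmatrix}I&\eta A^\top\\ \eta A&I\end{smallmatrix}\right]$, so that $\frac12I\preceq P\preceq\frac32I$. Write the primal step as $x^k=x^{k-1}-\eta s^{k-1}+\eta\lambda^k$, where $\lambda^k\ge0$ vanishes on the support of $x^k$. The update then reads
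\[
r^k:=\tfrac1\eta P(z^{k-1}-z^k)=(s^k-\lambda^k,\ Ax^k-b)\ .
\]
For $\hat z\in\Zs$, identity \eqref{eq:gap} and $\hat x^\top\lambda^k\ge0=(x^k)^\top\lambda^k$ give
\begin{equation}\label{eq:sandwich}
\langle\hat z,r^k\rangle\le G(z^k)=\langle z^k,r^k\rangle\ .
\end{equation}
For every $w$, expanding the square gives
\begin{equation}\label{eq:square}
2\eta\langle z^k-w,r^k\rangle\le\|z^{k-1}-w\|_P^2-\|z^k-w\|_P^2\ .
\end{equation}

(i) For $w=\hat z$, the left-hand side of \eqref{eq:square} is non-negative by \eqref{eq:sandwich}. So a PDHG step never leaves a $P$-ball centered at $\hat z$, and neither does averaging. Passing to the Euclidean norm costs a factor $\sqrt3$.

(ii) The average of $r^1,\dots,r^k$ telescopes:
\[
\bar r=\tfrac1{\eta k}P(z^0-z^k)=(\bar s-\bar\lambda,\ A\bar x-b)\ .
\]
Since $\bar\lambda\ge0$ vanishes on $S=S^{t,k}$, we have $\|(A\bar x-b,\bar s^-,\bar s_S^+)\|\le\|\bar r\|$. Now choose $\hat z\in\Zs$ with $\|\hat z\|\le R$. Averaging \eqref{eq:sandwich}, and \eqref{eq:square} with $w=0$, gives
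\[
\langle\hat z,\bar r\rangle\le G(\bar z)\le\frac{\|z^0\|_P^2-\|z^k\|_P^2}{2\eta k}=\Big\langle\frac{z^0+z^k}2,\bar r\Big\rangle\ .
\]
Hence $|G(\bar z)|\le R\|\bar r\|$, and $\KKT_S(\bar z)\le\sqrt2\|\bar r\|$. If $z'$ is the optimal point nearest to $z^0$, the proof of (i) yields
\[
\eta k\|\bar r\|\le\sqrt{3/2}\,\|z^0-z^k\|_P\le2\sqrt{3/2}\,\|z^0-z'\|_P\le3D_t\ .
\]
This is the first claim. If $D_t\le\kappa E_t$, it gives $\tau^t\le\lceil3\sqrt2\kappa/(\beta\eta)\rceil\le5\kappa/(\beta\eta)$, because $\kappa/(\beta\eta)\ge2$.

(iii) Each loop ends by (ii), since $E_t=0$ forces $D_t=0$. Thus $\KKT(z^{t,0})\le E_t\le\beta^tE_0$, and the bounded sequence $z^{t,0}$ has a cluster point $z^*\in\Zs$. By (i), all iterates converge to $z^*$.
\end{proof}

\begin{rem}
It suffices that $R$ bound the iterates. With an arbitrary $\hat z\in\Zs$, the proof gives (ii) with another constant. That is enough for (iii), and then $z^*$ is an optimal solution of norm at most $R$.
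\end{rem}

\section{Theoretical guarantees}
Lemma~\ref{lem:basic} reduces both theorems to an inequality $D_t\le\kappa E_t$. One error bound supplies it, both after identification (Section~\ref{sec:local}) and before (Section~\ref{sec:global}).

\subsection{Local convergence}\label{sec:local}
\begin{mydef}[\cite{geometry,pdot}]\label{def:partition}
For $\hat z\in\Zs$, let $N=\{e:\hat s_e>0\}$ and $B_1=\{e:\hat x_e>0\}$, and put
\[
\delta=\min\Big\{\min_{e\in N}\hat s_e/\sqrt d,\ \min_{e\in B_1}\hat x_e\Big\}>0\ .
\]
\end{mydef}

\begin{thm}\label{thm:local}
Run the algorithm with either test, and let $N,B_1,\delta$ belong to its limit $z^*$. There is an integer $T>0$ such that the following hold for all $t\ge T$.
\begin{enumerate}
\item[(i)] $x_e^{t,0}=0$ and $s_e^{t,0}>0$ for $e\in N$, and $x_e^{t,0}>0$ for $e\in B_1$.
\item[(ii)] With the two-sided test,
\[
\tau^t\le\frac{5(m+n)}{\beta\eta}\qquad\text{and}\qquad\dist(z^{t,0},\Zs)\le\beta^{t-T}(m+n)E_T\ .
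\]
\item[(iii)] With the one-sided test, these two bounds hold with $d+2\sqrt d\,R/\delta$ in place of $m+n$.
\end{enumerate}
\end{thm}

\begin{rem}
At $\eta=1/(2\sqrt d)$, part (ii) gives $\tau^t\le\frac{10}\beta(m+n)^{1.5}$, where \cite{pdot} has the constant $16$. So the local cost of accuracy $\epsilon$ is $\widetilde O(mn(m+n)^{1.5}\log\frac1\epsilon)$ operations, as announced there. Neither uniqueness nor strict complementarity is assumed.
\end{rem}

The proof rests on the next lemma, which repairs $x$ by deleting paths and cycles, and repairs $y$ by computing shortest paths.

\begin{lem}\label{lem:error}
Let $N$ and $B_1$ belong to any $\hat z\in\Zs$, and let $z=(x,y)$ with $x\ge0$.
\begin{enumerate}
\item[(i)] For every set $S$ of edges,
\[
\dist(z,\Zs)\le d\cdot\KKT_S(z)+\sqrt d\,\big(\|x_N\|_1+\|s^+_{B_1\setminus S}\|_1\big)\ .
\]
\item[(ii)] If all non-zero entries of $\hat x$ and $\hat s$ are at least $\theta>0$, then
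\[
\dist(z,\Zs)\le\Big(d+\sqrt d\,\frac{R+\|\hat z\|}\theta\Big)\KKT(z)\ .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Decompose the flow $x-\hat x$ into paths and cycles, and let $x'$ be $\hat x$ plus those weighted cycles that avoid $N$. Each entry of $x'$ lies between the corresponding entries of $\hat x$ and $x$, so $x'\ge0$. Also $Ax'=b$ and $x'_N=0$, so $x'$ is optimal by complementary slackness. The omitted paths have total weight $\frac12\|Ax-b\|_1$, and the omitted cycles have total weight at most $\|x_N\|_1$. Each has at most $d$ edges, so
\begin{equation}\label{eq:primal}
\|x-x'\|\le d\,\|Ax-b\|+\sqrt d\,\|x_N\|_1\ .
\end{equation}

Next view $y$ as the potential $\pi=(p,-q)$ on the vertices. Draw an arc $i\to j$ of length $C_{ij}$ for every edge, and an arc $j\to i$ of length $-C_{ij}$ for every edge of $B_1$. The \emph{excess} $\pi_u-\pi_v-\mathrm{length}(u\to v)$ equals $-s_{ij}$ on arcs of the first kind and $s_{ij}$ on arcs of the second. By complementary slackness, a potential is dual optimal exactly when no excess is positive. Such a potential exists, so no cycle has negative length. Define
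\[
\pi'_u=\min\{\mathrm{length}(W)+\pi_v:\ W\text{ is a walk, possibly empty, from $u$ to a vertex $v$}\}\ .
\]
Then $\pi'_u\le\mathrm{length}(u\to v)+\pi'_v$ on every arc, so $\pi'$ corresponds to an optimal $y'$. The minimum is attained on a simple path, and $\pi_u-\pi'_u$ is the sum of the excesses of $\pi$ on its fewer than $d$ arcs. By Cauchy--Schwarz, $0\le\pi_u-\pi'_u\le\sqrt d\,\|(s^-,s_S^+)\|+\|s^+_{B_1\setminus S}\|_1$. Therefore
\begin{equation}\label{eq:dual}
\|y-y'\|\le d\,\|(s^-,s_S^+)\|+\sqrt d\,\|s^+_{B_1\setminus S}\|_1\ .
\end{equation}
Combine \eqref{eq:primal} and \eqref{eq:dual} by the triangle inequality in $\mathbb R^2$.

(ii) Take $S=\emptyset$ in (i), and note that \eqref{eq:gap} gives
\[
\theta\big(\|x_N\|_1+\|s^+_{B_1}\|_1\big)\le\hat s^\top x+\hat x^\top s^+=G(z)+\hat x^\top s^--\hat y^\top(Ax-b)\le(R+\|\hat z\|)\KKT(z)\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
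By Lemma~\ref{lem:basic}(iii), there is $T\ge1$ such that
\begin{equation}\label{eq:close}
\|z^{t,k}-z^*\|<\eta\delta\qquad\text{for all iterates with }t\ge T-1\ .
\end{equation}
We show that any such $T$ works.

(i) These iterates have $x_e>\delta-\eta\delta>0$ for $e\in B_1$. For $e\in N$, the affine function $z\mapsto x_e-\eta s_e$ is at most $-\eta\sqrt d\,\delta$ at $z^*$, and its gradient has norm $\sqrt{1+2\eta^2}\le\sqrt d$. It is therefore negative at each of these iterates. So $s_e>0$ there, and the next step sets $x_e=0$. For $t\ge T$, the point $z^{t,0}$ is an average of outputs of such steps, whence $x_N^{t,0}=0$.

(ii) Let $t\ge T$. The entries in $B_1$ stayed positive during loop $t-1$, so $E_t=\KKT_S(z^{t,0})$ with $S\supseteq B_1$. As $x_N^{t,0}=0$, Lemma~\ref{lem:error}(i) with $\hat z=z^*$ gives $D_t\le dE_t\le\beta^{t-T}dE_T$. Lemma~\ref{lem:basic}(ii) with $\kappa=d$ bounds $\tau^t$.

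(iii) Argue in the same way from Lemma~\ref{lem:error}(ii), with $\hat z=z^*$, $\theta=\delta$ and $\|z^*\|\le R$.
\end{proof}

\subsection{Global complexity with rational data}\label{sec:global}
We now bound the work before identification.

\begin{ass}\label{ass:rational}
All entries of $C,f,g$ are integer multiples of a number $\Delta>0$, called the precision. We write $H$ for the largest of these entries.
\end{ass}

\begin{thm}\label{thm:global}
Under Assumption~\ref{ass:rational}, let $\kappa=(3dH+\sqrt d\,R)/\Delta$. For either test and all $t\ge0$,
\[
\tau^t\le\frac{5\kappa}{\beta\eta}\qquad\text{and}\qquad\dist(z^{t,0},\Zs)\le\beta^t\kappa\,\KKT(z^{0,0})\ .
\]
Moreover, Theorem~\ref{thm:local} holds with
\[
T=1+\Big\lceil\log_{1/\beta}\max\Big\{1,\ \frac{4\kappa\,\KKT(z^{0,0})}{\eta\delta}\Big\}\Big\rceil\ .
\]
\end{thm}

\begin{rem}\label{rem:compare}
Let $\eta=1/(2\sqrt d)$. Whenever $R\le20d^2H$, we have $4\kappa\le96d^{2.5}H/\Delta$ and $\tau^t\le\frac{240}\beta\frac H\Delta d^3$. This is \cite[Theorem 2]{pdot} with amendment (c), and with $240$ in place of $1536$. The proof below produces an optimal point $\hat z$ of norm at most $\sqrt{2d}\,H$. So for $z^{0,0}=0$ one may take $R=4\|\hat z\|\le6\sqrt d\,H$, and then
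\[
\tau^t\le\frac{90}\beta\,\frac H\Delta\,(m+n)^{1.5}\ .
\]
\end{rem}

Since $\KKT(0)=\|b\|\le\sqrt2$, adding up the restart lengths in the two theorems gives the total cost.

\begin{cor}
Under Assumption~\ref{ass:rational}, fix $\beta$ and take $z^{0,0}=0$, $\eta=1/(2\sqrt d)$ and $R\le6\sqrt d\,H$. With the two-sided test, the algorithm comes within distance $\epsilon\in(0,1)$ of $\Zs$ in
\[
O\Big(d^{1.5}\frac H\Delta\log\frac{dH}{\Delta\delta}+d^{1.5}\log\frac d\epsilon\Big)
\]
iterations. With either test, $O\big(d^{1.5}\frac H\Delta\log\frac{dH}{\Delta\epsilon}\big)$ iterations suffice.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take $\hat z\in\Zs$ with entries in $\Delta\mathbb Z$. Shift $\hat p$ and $\hat q$ by opposite constants so that $\max_i\hat p_i=0$. Replace each $\hat q_j$ by $\min_i(C_{ij}-\hat p_i)\in[0,H]$, and then each $\hat p_i$ by $\min_j(C_{ij}-\hat q_j)\in[-H,H]$. These operations preserve feasibility and membership in $\Delta\mathbb Z$, and they do not lower the dual objective. So $\hat z$ is still optimal, and $\|\hat x\|\le\|f\|\le\sqrt d\,H$ gives $\|\hat z\|\le\sqrt{2d}\,H$.

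Lemma~\ref{lem:error}(ii) with $\theta=\Delta\le H$ now gives $D_t\le\kappa E_t\le\beta^t\kappa E_0$, and Lemma~\ref{lem:basic}(ii) bounds $\tau^t$.

For the stated $T$, we obtain $D_{T-1}\le\eta\delta/4$. By Lemma~\ref{lem:basic}(i), all iterates with $t\ge T-1$, and hence their limit $z^*$, lie within $\sqrt3\,\eta\delta/4$ of one optimal point. Since $2\sqrt3<4$, condition \eqref{eq:close} holds.
\end{proof}

\section{Counterexamples to the unamended statements}\label{sec:examples}
The proofs above do not depend on this section, which explains why amendments (a)--(c) were made.

\subsection{The local rate}
The local system in \cite[equation (11)]{pdot} asks only that reduced costs on $B_1$ be non-negative, whereas optimality requires them to vanish. The one-sided error sees a positive reduced cost only through $G/R$, so it can be far smaller than the distance to $\Zs$. We show that restarts can land on such points infinitely often.

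\begin{prop}\label{prop:local}
Let $m=n=1$, $f=g=1$, $C=\gamma$ and $\eta=1/(2\sqrt2)$. Start at $X=1$, $p=q=\gamma/2-1/4$, and let $R=2\|z^{0,0}-\hat z\|+2\|\hat z\|$ with $\hat z=(1,\gamma/2,\gamma/2)$. There exist $\beta\in(0,1)$ and arbitrarily large rational $\gamma$ for which the one-sided test has the following properties.
\begin{enumerate}
\item[(i)] $\tau^t\ge2R/\beta$ whenever $4$ divides $t$.
\item[(ii)] For every $T$ there is $t\ge T$ with $D_t>\beta^{t-T}(m+n)\KKT(z^{T,0})$.
\end{enumerate}
As $R\to\infty$ with $\gamma$, both inequalities of \cite[Theorem 1(ii)]{pdot} fail for every choice of $T$.
\end{prop}
\begin{proof}
\emph{Dynamics.} By Lemma~\ref{lem:basic}(i), $|X-1|\le\sqrt{3/8}<1$ throughout, so the projection is never active. In the coordinates $\xi=(a,w)=(\sqrt2(X-1),\,p+q-\gamma)$, a step is multiplication by
\[
M=\begin{bmatrix}1&1/2\\-1/2&1/2\end{bmatrix}=\frac{3I+J}4\ ,\qquad\text{where }J=\begin{bmatrix}1&2\\-2&-1\end{bmatrix},\quad J^2=-3I\ .
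\]
Since $M=J(I-M)$, we have $\Sigma_k:=M+\dots+M^k=J(I-M^k)$. The distance to $\Zs$ is $\|\xi\|/\sqrt2$. The KKT error is
\[
\varphi_\gamma(\xi)=\big(a^2+(w^+)^2+(\gamma a/\sqrt2-w)^2/R^2\big)^{1/2}\ .
\]
As $\gamma\to\infty$ it tends to $\varphi(\xi)=(\frac54a^2+(w^+)^2)^{1/2}$, and always $\varphi_\gamma\ge\varphi/2$. Put $\xi_j=J^j\xi_0$, where
\[
\xi_0=(0,-1),\qquad\xi_1=(-2,1),\qquad\xi_2=(0,3),\qquad\xi_3=(6,-3),\qquad\xi_4=9\xi_0\ .
\]
The run starts at $\xi_0/2$. The function $\varphi$ vanishes only on the ray through $\xi_0$, and $\varphi_\gamma(\xi_0)=1/R$.

Identify $\mathbb R^2$ linearly with $\mathbb C$ by $\xi_0\mapsto1$ and $\xi_1\mapsto\mathrm i\sqrt3$. Then $J$, $M$ and $\Sigma_k$ become multiplication by $\mathrm i\sqrt3$, by $\mu=\frac{\sqrt3}2e^{\mathrm i\pi/6}$ and by $\mathrm i\sqrt3(1-\mu^k)$. So $\Sigma_k$ turns every ray by an angle in $(0,\pi)$, and this angle is $\pi/2$ exactly when $6$ divides $k$. In particular, for $j=0,1,2$, the numbers $\varphi(\Sigma_k\xi_j)$, $k\ge1$, are positive and converge geometrically to $\varphi(\xi_{j+1})>0$.

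\emph{Restart lengths.} We arrange that all of them are multiples of $6$, so that $z^{t,0}$ lies on the ray through $\xi_t$. Call a number \emph{good} if it is within $1/4$ of $6\mathbb Z-1/2$. We use the following observation. Suppose $\rho_k\ge\rho_{\min}>0$ and $|\rho_k-\rho|\le K|\mu|^k$. If $L$ is large in terms of $\rho_{\min}$ and $K$, and $L\rho$ is good, then the first $k$ with $L\rho_k\le k$ is $\lceil L\rho\rceil\in6\mathbb Z$, and equality never occurs. Indeed, only $k\ge L\rho_{\min}$ can qualify, and for those $|L\rho_k-L\rho|<1/4$.

First run the test with $\varphi$ in place of $\varphi_\gamma$. For loops starting at $\xi_j$ with $j=1,2$, use $L=1/\beta$ and $\rho_k=\varphi(\Sigma_k\xi_j)/\varphi(\xi_j)$. The two limits are $3/\sqrt6$ and $\sqrt5$. Their ratio is irrational, so by Kronecker's theorem there are arbitrarily small $\beta$ making both values of $L\rho$ good. A loop starting at $\xi_3$ has length $6$ for small $\beta$, because $\varphi(\Sigma_k\xi_3)$ is positive for $1\le k\le5$ and zero for $k=6$. Fix such a $\beta<1/40$. These three lengths are decided by finitely many strict inequalities, so they are the same for $\varphi_\gamma$ when $\gamma$ is large.

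For a loop starting at $\xi_0$, use $L=R/\beta$ and $\rho_k=\varphi_\gamma(\Sigma_k\xi_0)$. Here $\rho=\varphi_\gamma(\xi_1)\ge2$, and $\rho_{\min}$ and $K$ can be chosen independently of $\gamma$. The product $L\rho$ is continuous in $\gamma$ and tends to infinity, so it is good for arbitrarily large rational $\gamma$. This closes the cycle of four rays and proves (i).

\emph{Distances.} Given $T$, let $t\ge T$ be the first multiple of $4$. If $t=T$, then $D_T=RE_T/\sqrt2>2E_T$. Otherwise, there are at most two loops among $T,\dots,t-2$, and they start on the rays through $\xi_1$ or $\xi_2$. At the end of such a loop $L\rho_k>k-1\ge5k/6$, so for large $\gamma$ it multiplies the error by at least $\beta/2$. Loop $t-1$ maps $\xi_3$ to $\Sigma_6\xi_3/6=\frac{273}{128}\xi_0$. Since $\varphi(\xi_3)=3\sqrt5$, we get $D_t\ge E_{t-1}/5$ for large $\gamma$. Hence
\[
D_t\ge\tfrac15(\beta/2)^{t-1-T}E_T\ge\frac{\beta^{t-T}E_T}{20\beta}>2\beta^{t-T}E_T\ .\qedhere
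\]
\end{proof}

\subsection{The step-size, the radius and the precision}
{\bf Step-size.} Fix a non-optimal initial point. For each $k$, we have $\bar z^{0,k}\to z^{0,0}$ as $\eta\to0$, so $\tau^0\to\infty$. The local lengths behave alike. On the instance above, a step changes $\xi$ by $O(\eta)\|\xi\|$, and the two-sided error is a norm of $\xi$, so each loop with $t\ge1$ takes $\Omega(1/\eta)$ steps.

{\bf Radius.} On the same instance take $\gamma=1$, so that $H=\Delta=1$. Shifting the initial $p$ and $q$ by large opposite constants makes $R$ large and leaves $\xi$ unchanged. Then $E_0=1/(2R)$, while $\KKT(\bar z^{0,k})\ge\varphi(\Sigma_k\xi_0)/(4k)$. Thus $\tau^0=\Omega(R)$.

{\bf Precision.} The bound printed in \cite[Theorem 2]{pdot} is
\begin{equation}\label{eq:printed}
T\le1+\log_{1/\beta}\frac{96(1+\eta)Hd^{2.5}E_0}{\eta\delta}\ .
\end{equation}
Take $m=n=2$, $f=g=(\frac12,\frac12)$ and $C=\left[\begin{smallmatrix}0&\Delta\\ \Delta&0\end{smallmatrix}\right]$, with $1/\Delta$ an even integer. Fix $\beta$, let $\eta=\frac14$ and $R=1+\sqrt2$, and start at $X_{ij}=\frac14$, $y=0$. By symmetry, each iterate has a common diagonal entry $u$, a common off-diagonal entry $h$, and a common dual entry $v$. The limit is $u=\frac12$, $h=v=0$. So $H=\frac12$, $\delta=\Delta/2$ and $E_0=\Delta/(2R)$, and the right-hand side of \eqref{eq:printed} does not depend on $\Delta$.

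At each restart, $\KKT\le E_0$ forces the vector $(2u+2h-1,\,4v-\Delta)$ to be $O(\Delta)$. While the projection is inactive, a step multiplies this vector by $M$ and increases $u-h$ by $\Delta/4$. So $k$ steps change each of $u$ and $h$ by at most $k\Delta/8+O(\Delta)$.

Suppose $u,h\ge\alpha$ at $z^{t,0}$, with $\alpha>0$ independent of $\Delta$. For small $\Delta$, both then stay above $\alpha/2$ during the first $\alpha/\Delta$ steps of the loop. The loop has $O(1/\Delta)$ steps by Theorem~\ref{thm:global}, so at $z^{t+1,0}$ both again exceed a positive constant independent of $\Delta$. By induction, for each fixed $t$ the off-diagonal entries of $X^{t,0}$ are positive once $\Delta$ is small. The identification time therefore tends to infinity as $\Delta\to0$, which contradicts \eqref{eq:printed}.

\begin{thebibliography}{99}
\bibitem{amo} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin, \emph{Network Flows: Theory, Algorithms, and Applications}, Prentice Hall, 1993.
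\bibitem{ahll} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin, \emph{Faster first-order primal-dual methods for linear programming using restarts and sharpness}, Math. Program. 201 (2023), 133--184.
\bibitem{cp} A.~Chambolle and T.~Pock, \emph{On the ergodic convergence rates of a first-order primal-dual algorithm}, Math. Program. 159 (2016), 253--287.
\bibitem{chtv} R.~Cole, C.~Hertrich, Y.~Tao, and L.~A. V\'egh, \emph{A first order method for linear programming parameterized by circuit imbalance}, arXiv:2311.01959.
\bibitem{cgst} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos, \emph{Sensitivity theorems in integer linear programming}, Math. Program. 34 (1986), 251--264.
\bibitem{env} F.~Ekbatani, B.~Natura, and L.~A. V\'egh, \emph{Circuit imbalance measures and linear programming}, arXiv:2108.03616.
\bibitem{heyuan} B.~He and X.~Yuan, \emph{Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective}, SIAM J. Imaging Sci. 5 (2012), 119--149.
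\bibitem{hinder} O.~Hinder, \emph{Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs}, arXiv:2309.03988.
\bibitem{llg} T.~Liu, H.~Lu, and D.~Ge, \emph{On finite identification in PDHG for linear programming}, arXiv:2612.41255.
\bibitem{unified} H.~Lu and J.~Yang, \emph{On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM}, arXiv:2305.02165.
\bibitem{geometry} H.~Lu and J.~Yang, \emph{On the geometry and refined rate of primal-dual hybrid gradient for linear programming}, arXiv:2307.03664.
\bibitem{cupdlp} H.~Lu and J.~Yang, \emph{cuPDLP.jl: A GPU implementation of restarted primal-dual hybrid gradient for linear programming in Julia}, arXiv:2311.12180.
\bibitem{pdot} H.~Lu and J.~Yang, \emph{PDOT: a practical primal-dual algorithm and a GPU-based solver for optimal transport}, arXiv:2407.19689.
\bibitem{schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.
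\bibitem{xiong} Z.~Xiong, \emph{Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer}, arXiv:2410.04043.
\end{thebibliography}
\end{document}
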